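# Tight Capacity Bounds for Bandit Learning in Queuing Systems with One-Packet Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

Abel, Kolumbus, Martín Duque, Palma Foster and Tardos study queues that learn where to send their packets when each server can hold one packet. For arrival rates $\lambda_i<1/2$, they show that no-regret learning is stable once the total service rate exceeds three times the total arrival rate. Palma Foster and Tardos lowered this factor to $1/(1-\lambda_{\max})$, which is tight for the worst no-regret learner. We determine how much further it can fall when the learning algorithm may be chosen.

The threshold is $\sum_i\ln\frac1{1-\lambda_i}$. For every smaller total service rate, there are servers on which all algorithms with bandit feedback are unstable, including centralized ones. For every larger total, a single decentralized, cooperative algorithm is stable however the total is divided among the servers, provided queues may skip a step. If they may not, the slowest server is left out of the total. The algorithm knows none of the rates, but uses a common clock and distinct queue indices. The resulting factor is $\frac1{\lambda_{\max}}\ln\frac1{1-\lambda_{\max}}$, which is $2\ln2\approx1.39$ at $\lambda_{\max}=1/2$. When all servers are slow enough, any larger factor is also attained by sending plans that know the rates and have negative regret with high probability.

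## 1 Introduction

We consider routers that send packets to servers of unknown speed and learn only whether each packet was accepted. Rejected packets wait in a queue, so the outcome of one round carries over to the next. Gaitonde and Tardos [2020, 2023] asked how much capacity keeps such queues bounded when they are run by selfish learners. Abel et al. [2025] gave each server a buffer for one packet. With arrival rates $\lambda_1,\dots,\lambda_n<\frac12$ and service rates $\mu_1,\dots,\mu_m$, they proved that no-regret learning is stable if $\sum_j\mu_j>3\sum_i\lambda_i$, and that the factor cannot be less than 2. Palma Foster and Tardos [2026] then showed that the exact factor is $1/(1-\lambda_{\max})$.

The lower bounds in both papers come from a queue that picks a server independently at random in each step. Such a queue often returns to a server that it has just filled. These examples therefore leave open how much of the extra capacity is due to the learning rule, and how much is forced by the small buffers.

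Our main result, stated in Theorems 1 and 3, answers this for every vector of arrival rates. Let
$$H(\lambda)=\sum_i\ln\frac1{1-\lambda_i},\qquad \varphi(x)=\frac1x\ln\frac1{1-x}.$$
No total service rate below $H(\lambda)$ guarantees stability under bandit feedback, even if the queues know all the rates and pool their observations. Conversely, if queues may stay silent, one decentralized learning algorithm is stable whenever $\sum_j\mu_j>H(\lambda)$. If nonempty queues must always send, as in Abel et al., the sufficient condition is $\sum_j\mu_j-\min_j\mu_j>H(\lambda)$, and again $H(\lambda)$ cannot be lowered. The algorithm is cooperative: all queues run it, using a common clock and distinct indices.

Since $H(\lambda)\le\varphi(\lambda_{\max})\sum_i\lambda_i$, with equality for equal rates, the best factor is $\varphi(\lambda_{\max})$.

| Guarantee | Factor | $\lambda_{\max}\uparrow0.5$ | $0.9$ | $0.99$ |
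|---|---|---|---|---|
| All no-regret learners [Abel et al.] | at most $3$ | $3$ | – | – |
| All no-regret learners [Palma Foster and Tardos] | $1/(1-\lambda_{\max})$ | $2$ | $10$ | $100$ |
| Best bandit algorithm, silence allowed (this paper) | $\varphi(\lambda_{\max})$ | $1.39$ | $2.56$ | $4.65$ |

The dependence on $1/(1-\lambda_{\max})$ falls from linear to logarithmic. The requirement is also additive over queues, so one busy queue no longer multiplies the capacity charged to all the others.

Two further results locate the source of the loss. First, the no-regret condition is compatible with the better factor. When all servers are slow enough, every factor above $\varphi(\lambda_{\max})$ is attained by plans that know the rates and have negative regret with high probability (Theorem 4). Second, a central scheduler that sees the buffers and may keep queues silent needs a factor that tends to 1 as the total arrival rate grows, for fixed $\lambda_{\max}$ (Theorem 5). In large systems, $\varphi$ is thus the cost of not seeing the buffers.

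The main difficulty is the upper bound for unequal rates. We would like to give queue $i$ private servers of total rate $\ln\frac1{1-\lambda_i}$ and have it visit each at regular intervals. But servers cannot be divided, and different periods cannot in general be interleaved exactly. We show that interleaving leaves a small surplus, which grows with the rates of the servers involved. We then find a random partition whose rounding error is covered by this surplus (Lemma 4).

**Related Work.** The closest work is Palma Foster and Tardos [2026]. Besides the factor $1/(1-\lambda_{\max})$, they prove that a single queue with bandit feedback has throughput at most $1-\prod_j(1-\mu_j)$, and note that round robin attains this on identical servers. Theorem 3 extends their concavity argument to many queues. Theorem 1 supplies the matching guarantee for arbitrary queues and servers.

A single queue faces a recharging bandit problem in the sense of Kleinberg and Immorlica [2018], and Lemma 3 applies their technique of interleaved arithmetic progressions. The partition in Lemma 4 uses the largest-first rule of Graham [1969].

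For servers without buffers, Sentenac et al. [2021] showed that cooperative decentralized learning matches central scheduling. We borrow their device of testing a server only with newly arrived packets, and we send bits through collisions as in Boursier and Perchet [2019]. Theorem 5 is an analog of the classical square-root staffing rule; see Halfin and Whitt [1981].

## 2 Model

We use the model of Abel et al. [2025]. There are $n$ queues with rates $\lambda_i\in(0,1)$ and $m$ servers with rates $\mu_j\in[0,1]$. The system starts empty, and each step has three parts.

1. Queue $i$ receives a packet with probability $\lambda_i$. Each nonempty queue then sends one packet to a server.
2. Each server that receives packets picks one of them uniformly at random, called the *winner*. The winner is accepted if the server's buffer is empty. All other packets stay in their queues. Each queue learns whether its own packet was accepted.
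3. Server $j$ flips a coin that succeeds with probability $\mu_j$. On success, the packet in its buffer, if any, leaves.

All arrivals and coins are independent. We write $N_i$ for the length of queue $i$, and set $\Lambda=\sum_i\lambda_i$, $M=\sum_j\mu_j$ and $\mu(A)=\sum_{j\in A}\mu_j$.

We say that *silence is allowed* if a nonempty queue may decline to send. We represent this by an extra server of rate 0 that accepts nothing.

**Definition 1.** The system is *stable* if $\sup_t\mathbb E\sum_iN_i(t)<\infty$.

A *bandit algorithm* is any rule that makes the choices of all queues using the rates, the arrivals and acceptances so far at all queues, and independent randomness. It may be centralized, but it does not see the buffers or the coins.

A *visit* to server $j$ is a step in which $j$ receives a packet. The *gap* of a visit is the number of steps since the previous visit to $j$.

**Lemma 1.** *Fix a bandit algorithm. Condition on its randomness, on the arrivals, choices and winners through step $t$, and on the acceptances before step $t$. If $t$ is a visit to server $j$ with gap $g$, then the winner is accepted with probability $1-(1-\mu_j)^g$.*

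*Proof.* At the previous visit the buffer was full just before the coin flip, whether or not that visit's winner was accepted. It is therefore empty now exactly when one of the coins of $j$ in steps $t-g,\dots,t-1$ succeeded. There was no visit in between, so changing these coins changes nothing that we conditioned on. ∎

## 3 Analysis

We begin with the upper bound.

**Theorem 1.** *There is a decentralized learning algorithm in which each queue uses only $n$, $m$, its index, the step number, and its own arrivals and feedback, with the following guarantees when all queues run it.*

*(a) The system is stable if $M-\min_j\mu_j>H(\lambda)$. If silence is allowed, it is stable if $M>H(\lambda)$.*

*(b) If silence is allowed, the system is stable whenever some bandit algorithm is stable on the same servers with arrival rates $\lambda_i'>\lambda_i$ for all $i$.*

We prove stability with the following special case of the theorem of Pemantle and Rosenthal [1999].

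**Theorem 2.** *Let $X_0=0,X_1,\dots$ be nonnegative random variables adapted to a filtration $(\mathcal F_u)$, with increments bounded in absolute value by a constant. Suppose there are $\alpha,\beta>0$ such that $\mathbb E[X_{u+1}-X_u\mid\mathcal F_u]\le-\alpha$ whenever $X_u\ge\beta$. Then $\sup_u\mathbb EX_u<\infty$.*

We will show that a good periodic schedule exists, and then that the queues can find one.

A *table* $\sigma$ of length $\ell$ is an $n\times\ell$ array of servers. Row $i$ says where queue $i$ sends in $\ell$ consecutive steps. Suppose an entry is $j$, its column contains $j$ exactly $q$ times, and the previous column containing $j$ is $g$ places earlier. The *credit* of the entry is $(1-(1-\mu_j)^g)/q$, or 0 if no earlier column contains $j$.

Let $v_i(\sigma,\mu)$ be the average credit in row $i$. The table is *feasible* if $v_i(\sigma,\mu)>\lambda_i$ for all $i$.

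Concatenating tables never lowers a credit. Suppose a random table of fixed length has $\mathbb Ev_i>\lambda_i$ for all $i$. Then we obtain a feasible table by concatenating its possible values in proportions close to their probabilities. We call this *mixing*.

**Lemma 2.** *Suppose the queues follow a table $\sigma$ of length $\ell$, starting from any state with $N_i\ge\ell$. Then queue $i$ has at least $\ell\,v_i(\sigma,\mu)$ packets accepted in expectation.*

*Proof.* Consider an entry of row $i$ with parameters $j,q,g$. The buffer of $j$ is empty if one of its last $g$ coins succeeded. At most $q$ packets compete for it, and the winner is uniform among them. ∎

The next lemma handles one queue with private servers. The function $\psi(x)=(1-x)e^x$ decreases for $x\ge0$ from $\psi(0)=1$. For a set $A$ of servers with positive rates, define
$$f(A)=e^{-\mu(A)}\,\psi\Big(\min_{j\in A}\mu_j\Big),\qquad f(\emptyset)=1.$$

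**Lemma 3.** *For every nonempty $A$ and $\delta>0$, some one-row table with entries in $A$ has average credit at least $1-f(A)-\delta$.*

*Proof.* Draw independent uniform $U_j\in[0,1)$. Mark server $j$ at the points $(k+U_j)/\mu_j$, $k=0,1,\dots$, that lie in $[0,L)$. Read all marks from left to right to form the row.

Fix $j$ and $1\le k\le\lfloor\mu_jL\rfloor-1$, and condition on $U_j$. Let $Z_l$ count the marks of server $l\ne j$ between marks $k-1$ and $k$ of server $j$. These counts are independent. With $a=\mu_l/\mu_j$, the count $Z_l$ equals $\lfloor a\rfloor$ or $\lceil a\rceil$ and has mean $a$. Hence
$$\mathbb E(1-\mu_j)^{Z_l}=(1-\mu_j)^{\lfloor a\rfloor}\big(1-\mu_j(a-\lfloor a\rfloor)\big)\le e^{-\mu_l}.$$
The two marks of $j$ are $g=1+\sum_{l\ne j}Z_l$ places apart in the row, so
$$\mathbb E(1-\mu_j)^g\le(1-\mu_j)e^{-\mu(A)+\mu_j}=e^{-\mu(A)}\psi(\mu_j)\le f(A).$$

The expected total credit is therefore at least $(\mu(A)L-2|A|)(1-f(A))$, while the length is always at most $\mu(A)L+|A|$. Take $L$ large and choose an outcome with at least the expected credit. ∎

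The factor $\psi$ is the surplus mentioned in the introduction. We now use it to pay for the indivisibility of the servers.

**Lemma 4.** *Let $S$ be a set of servers with positive rates, and let $c_1,\dots,c_n>0$ sum to $\mu(S)$. There is a random partition $(A_1,\dots,A_n)$ of $S$, with empty parts allowed, such that $\mathbb Ef(A_i)\le e^{-c_i}$ for every $i$.*

*Proof.* There are finitely many partitions. By the minimax theorem and continuity, it suffices to find, for any weights $w_i>0$, a partition with
$$\sum_iw_if(A_i)\le\sum_iw_ie^{-c_i}.$$

Let $y$ minimize $\sum_iw_ie^{-y_i}$ subject to $y\ge0$ and $\sum_iy_i=\mu(S)$. We prove the stronger inequality with $y$ in place of $c$. By optimality, $w_ie^{-y_i}$ has the same value for all $i$ in $I=\{i:y_i>0\}$. Queues outside $I$ receive no server, so for them $f(A_i)=1=e^{-y_i}$. It remains to arrange that
$$\sum_{i\in I}e^{y_i}f(A_i)\le|I|.\tag{1}$$

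Hand out the servers from fastest to slowest. Give each to a queue of $I$ whose current deficit $y_i-\mu(A_i)$ is largest. The final deficits $d_i$ sum to zero, so $R=\max_{i\in I}d_i\ge0$. Put $\kappa=(e^R-1)/R$, with $\kappa=1$ if $R=0$, and note that $\kappa\le e^R$. We claim that
$$e^{y_i}f(A_i)\le1+\kappa d_i\qquad\text{for all }i\in I.\tag{2}$$

If $d_i\ge0$, the left side is at most $e^{d_i}$. Then (2) follows from convexity of the exponential on $[0,R]$.

If $d_i<0$, queue $i$ received a server. Let $x$ be the rate of its last one, which is its slowest. Just before receiving that server, the queue had the largest deficit, equal to $d_i+x$. Deficits never grow, so $x\ge R-d_i$. Therefore
$$e^{y_i}f(A_i)=e^{d_i}\psi(x)\le e^{d_i}\psi(R-d_i)=\psi(R)+e^Rd_i\le1+\kappa d_i.$$

Summing (2) over $I$ gives (1). ∎

We next show that the queues can agree on a feasible table without knowing the rates.

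**Lemma 5.** *Suppose there are at least two servers, counting the silent one if present. There is an algorithm, using only the information listed in Theorem 1, that is stable whenever a feasible table exists.*

*Proof.* We first describe the algorithm.

*Tests.* A test lasts two steps. It has a server $j$, a listener $i$, and possibly a speaker $l\ne i$, who is either loud or quiet. The listener sends to $j$ in both steps. The speaker sends to $j$ in the second step if it is loud and has just received a new packet. All other packets go to the server after $j$ in cyclic order.

The listener scores a point if it received new packets in both steps and its second attempt was accepted. When it sends in the first step, the buffer of $j$ is full before that step's coin. So, whatever the past, it scores with probability
$$\lambda_i^2\mu_j(1-\lambda_l/2)\ \text{ if the speaker is loud},\qquad\lambda_i^2\mu_j\ \text{ otherwise}.\tag{3}$$

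*Stages.* Time is divided into stages $k=1,2,\dots$. Stage $k$ is a fixed sequence of tests, each followed by $k$ *working steps*. During the stage the queues do the following.

1. Each queue estimates its own arrival rate from the first $k^3$ steps.
2. Queue 1 listens in $k^3$ tests at each server $j$, with no speaker, and estimates $\mu_j$ using (3).
3. Each estimate is rounded to the nearest element of $\{0,1/k,\dots,1\}$, encoded in $k$ bits, and sent to every other queue. An undefined estimate is set to 0.

One bit is sent to one listener with two batches of tests, each containing $k^3$ tests at every server. The speaker is loud in exactly one batch, chosen according to the bit. The listener guesses the batch in which it scored less. By (3), the expected scores differ by $k^3\lambda_i^2\lambda_lM/2$.

Stage $k$ has $O(k^5)$ steps. By Hoeffding's inequality, with probability $1-e^{-\Omega(k)}$ all queues end it with the same estimates $(\hat\lambda,\hat\mu)$, each within $2/k$ of the truth. The constants here depend on the system.

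*Choice of table.* Fix a list $\sigma_1,\sigma_2,\dots$ in which every table appears infinitely often and $\sigma_r$ has length at most $r$. At the end of stage $k$, each queue picks the least $r\le k$ such that
$$v_i(\sigma_r,\hat\mu)\ge\hat\lambda_i+2/r\qquad\text{for all }i,$$
or $r=1$ if there is none. It repeats its row of $\sigma_r$ throughout each run of working steps in the next stage. Stage 1 uses $\sigma_1$.

*Stability.* Since a feasible table exists, some index $r_*$ satisfies $v_i(\sigma_{r_*},\mu)\ge\lambda_i+3/r_*$ for all $i$. Put $T=8r_*^2$. Call stage $k+1$ *good* if $k\ge2T$ and stage $k$ ended with common estimates of accuracy $2/k$. Call all other stages *bad*.

For a table of length $\ell$ we have $|v_i(\sigma,\hat\mu)-v_i(\sigma,\mu)|\le\ell\|\hat\mu-\mu\|_\infty$. Before a good stage, the estimated margins $v_i-\lambda_i$ of $\sigma_1,\dots,\sigma_{r_*}$ are therefore wrong by at most $2(r_*+1)/k\le1/r_*$. So in a good stage all queues use the same table, of length at most $r_*$ and with true margin at least $1/r_*$ in every row.

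Let $B(t)$ count the steps of bad stages before time $t$. Then
$$\mathbb EB(\infty)\le O(1)+\sum_kO(k^5)e^{-\Omega(k)}<\infty.$$
Cut every stage after stage $2T$ into periods of lengths between $T$ and $2T$. Fix $i$ and observe $X=(N_i-2B)^+$ at the start of each period. This process starts at 0 and has bounded increments. Whether a period lies in a good stage is determined when it starts.

Suppose $X\ge2T$ at the start of a period of length $L$. In a bad stage, $X$ falls by at least $T$. In a good stage, the period meets at most one test, so all but $4r_*+2$ of its steps lie in complete copies of the table. By Lemma 2, the expected change of $X$ is at most
$$-L/r_*+4r_*+2\le-2.$$
Theorem 2 bounds $\mathbb EX$. At any time within a period, $N_i\le X+2B(\infty)+2T$, so the system is stable. ∎

We can now put the pieces together.

*Proof (Theorem 1).* By Lemma 5, it suffices to find a feasible table.

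(a) Let $j_0$ be the slowest server, or the silent one if silence is allowed. Let $S$ consist of the other servers of positive rate. By assumption $\mu(S)>H(\lambda)$, so we can choose numbers $c_i>\ln\frac1{1-\lambda_i}$ that sum to $\mu(S)$.

Draw a partition from Lemma 4. If $A_i$ is nonempty, let row $i$ repeat the row given by Lemma 3. Otherwise fill it with $j_0$. Use one common multiple as the length for all rows and all partitions. No server of $S$ appears in two rows, so
$$\mathbb Ev_i\ge1-\mathbb Ef(A_i)-\delta\ge1-e^{-c_i}-\delta>\lambda_i$$
for small $\delta$. Mixing gives a feasible table.

(b) Run the given algorithm for $T$ steps with rates $\lambda'$. In position $(i,t)$ of a table, write the server at which queue $i$ was the winner in step $t$, or the silent server if there was none.

At most $m$ acceptances occur at first visits. By Lemma 1, $T\,\mathbb Ev_i$ is thus at least the expected number of packets accepted from queue $i$, minus $m$. By stability this is $\lambda_i'T-O(1)$. For large $T$, mixing gives a feasible table. ∎

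The quantity $H(\lambda)$ cannot be replaced by anything smaller. Write $H(\mu)=\sum_j\ln\frac1{1-\mu_j}$.

**Theorem 3 (Lower Bound).** *Suppose $H(\mu)<H(\lambda)$. Under every bandit algorithm, with or without silence, the queue lengths after $T$ steps satisfy*
$$\mathbb E\sum_iN_i\ \ge\ (1-\lambda_{\max})\big(H(\lambda)-H(\mu)\big)T-nm.$$
*In particular, for any $0<C<H(\lambda)$ and all large $m$, no bandit algorithm is stable on $m$ servers of rate $C/m$, or on $m$ servers of rate $C/(m-1)$.*

*Proof.* If queue $i$ is the winner in step $t$ at a visit to $j$ with gap $g$, define its *charge* as $h_{i,t}=g\ln\frac1{1-\mu_j}$. In all other cases, including first visits, set $h_{i,t}=0$. The gaps at each server sum to at most $T$. So the averages $\bar h_i=\frac1T\mathbb E\sum_th_{i,t}$ satisfy $\sum_i\bar h_i\le H(\mu)$.

By Lemma 1 and Jensen's inequality, the expected number of packets accepted from queue $i$ is at most
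$$m+\mathbb E\sum_t(1-e^{-h_{i,t}})\le m+T(1-e^{-\bar h_i}).$$
With $c_i=\ln\frac1{1-\lambda_i}$, this gives
$$\frac{\mathbb EN_i+m}{1-\lambda_i}\ge T\big(e^{c_i-\bar h_i}-1\big)\ge T(c_i-\bar h_i).$$
Summing over $i$ proves the bound. In both examples, $H(\mu)\to C$ as $m\to\infty$. ∎

## 4 Comparisons

We now compare the threshold with two neighboring benchmarks. The first also requires low regret, and the second reveals the buffers.

### 4.1 The Impact of the No-Regret Condition

The algorithm of Theorem 1 may have high regret, since it can ask a queue to stay away from a free server. For slow servers, we show that the same factor can be reached without this drawback.

Regret is defined as in the earlier papers. For each server $j$, count the steps of a period in which the queue had a packet that $j$ would have accepted, given the actual history. The regret is the largest of these counts, minus the number of the queue's packets accepted in the period.

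**Theorem 4.** *Fix $\lambda$ and $M>\varphi(\lambda_{\max})\Lambda$. There is $\mu_*>0$ such that, on any servers with total rate $M$ and $0<\mu_j\le\mu_*$ for all $j$, the queues have sending plans with the following properties.*

1. *Each plan uses only the rates, the step number and the queue's own history. No nonempty queue is ever silent.*
2. *The system is stable.*
3. *The probability that every queue has negative regret in a given period of length $T$ tends to 1 as $T\to\infty$, uniformly in the position of the period.*

The probability in the last item is taken over the whole play of these plans. It is not a guarantee against other opponents, or conditional on every history. By Theorem 3, the factor $\varphi(\lambda_{\max})$ cannot be lowered when the arrival rates are equal.

*Proof.* Put $\rho=\Lambda/M$, and choose $s\in(\lambda_{\max},1)$ with $\varphi(s)=1/\rho$. Set
$$c=\ln\tfrac1{1-s}=s/\rho,\qquad a_i=\lambda_i/s<1.$$
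Then $\sum_ica_i=M$. Since $e^c>1+c$, we have
$$s-c(1-s)>0,\qquad\text{or equivalently}\qquad s>1-\rho.\tag{4}$$
Each queue will succeed in about a fraction $s$ of its attempts, while each fixed server is free only about a fraction $1-\rho$ of the time. We choose a small $\delta$, then a large integer $L$, and then a small $\mu_*$.

*The plans.* Sort the servers by decreasing rate and cut them into blocks of $b=\lceil1/\delta\rceil$. Let $D$ consist of the last block and all blocks whose rates vary by a factor greater than $1+\delta$. The top rates of the latter blocks decrease geometrically, so $\mu(D)\le b\mu_*(2+1/\delta)$. Distribute the remaining blocks so that the total rate $C_i$ owned by queue $i$ tends to $ca_i$ as $\mu_*\to0$.

Tijdeman [1980] proved that for any probability vector $(\pi_B)$ on a finite set, there is an infinite sequence whose first $u$ terms contain each $B$ between $\pi_Bu-1$ and $\pi_Bu+1$ times, for all $u$. Apply this to the blocks of queue $i$ with $\pi_B=\mu(B)/C_i$. Replace the successive occurrences of each block by its servers in cyclic order, and call the result the queue's *list*.

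A server $j\in B$ has frequency $\pi_B/b\ge(1-\delta)\mu_j/C_i$ in the list. Its occurrences are at least $(b-2)/\pi_B\ge(1-3\delta)C_i/\mu_j$ places apart.

Cut time into frames of $L$ steps, and let $K_i=\lceil(1+\sqrt\delta)a_iL\rceil<L$. In each frame, queue $i$ uses its attempts numbered $2,\dots,K_i+1$ on the next unused entries of its list. Every other attempt goes to a random server $j\in D$, chosen with probability $\mu_j/\mu(D)$.

*Stability.* List entries that are $u$ places apart are used at least $(u/K_i-2)L$ steps apart. By Lemma 1, each list attempt is therefore accepted with conditional probability at least
$$s'=1-\exp\Big(-\frac{(1-4\delta)c}{1+\sqrt\delta}\Big).$$
We have $(1+\sqrt\delta)s'=s+\sqrt\delta\,(s-c(1-s))+O(\delta)$. So for small $\delta$, (4) gives $s'K_i\ge(\lambda_i+7\delta)L$. Also $s'>\lambda_{\max}$.

Call a frame *typical* for queue $i$ if, for all $u$, any $u$ consecutive steps in it bring at most $\lambda_iu+\delta L$ packets, and any $u$ consecutive list attempts in it yield at least $s'u-\delta L$ acceptances. By Azuma's inequality and a union bound, a frame is typical with probability at least $1-\delta^2$, given the queues' past observations.

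Call a frame *exhausted* if the queue makes all $K_i$ list attempts. We use the potential $\Phi=(N_i-3\delta L)^+$, which has the form used by Abel et al. There are three cases.

- In a typical exhausted frame, $N_i$ falls by at least $5\delta L$, so $\Phi$ falls by at least $2\delta L$.
- In any other typical frame, there is a step in which the queue has no packet. After the last such step, all its attempts but at most one are list attempts. It ends with at most $2\delta L+1$ packets, so $\Phi$ ends at 0.
- In an atypical frame, $\Phi$ grows by at most $L$.

A frame that starts with $\Phi\ge L$ is exhausted, so Theorem 2 gives stability.

*Regret.* Fix a period of length $T$. The following statements hold with probability tending to 1 as $T\to\infty$. They use only Azuma's inequality and the bound on $\mathbb EN_i$, so they are uniform in the position of the period. We write $o(1)$ for terms that the above choice of parameters makes arbitrarily small.

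Summing the changes in $\Phi$ shows that at most a fraction $\delta$ of the frames are exhausted. Queue $i$ has $(\lambda_i+o(1))T$ packets accepted, of which only $o(1)T$ go to $D$.

Suppose the queue makes $p_iT$ list attempts. Ignore its first visit to each server in the period. The other list attempts have total charge at most $(ca_i+o(1))T$, with charges defined as in Theorem 3. By Lemma 1 and concavity, an attempt of charge $h$ is accepted with probability
$$1-e^{-h}\le s-c(1-s)+(1-s)h.$$
Summing over the attempts gives
$$sa_i=\lambda_i\le p_i\big(s-c(1-s)\big)+(1-s)ca_i+o(1).$$
By (4), $p_i\ge a_i-o(1)$. Each server $j$ owned by queue $i$ thus accepts at least $(1-o(1))\,sa_i\mu_jT/C_i=(\rho-o(1))\mu_jT$ packets. It must then hold a packet in at least a fraction $\rho-o(1)$ of the steps.

Call a frame *open* for $j$ if the buffer of $j$ is empty at the start of one of its steps. The fraction of frames in which $j$ accepts or serves a packet is at most $2\mu_*L+o(1)=o(1)$. In every other open frame, $j$ is empty throughout. So for $j\notin D$, the fraction of open frames is at most $1-\rho+o(1)$.

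A server $j\in D$ that starts a frame empty accepts a packet in the first step with probability at least $\lambda_1\mu_j/\mu(D)$. Over the period it can accept at most $(1+o(1))\mu_jL$ packets per frame. Its fraction of open frames is therefore at most $2L\mu(D)/\lambda_1+o(1)=o(1)$.

In a frame that is not exhausted, queue $i$ has a packet in at most $K_i$ steps. Hence any fixed server would have accepted at most
$$\Big(\frac{K_i}L(1-\rho+o(1))+\delta\Big)T=\Big(\frac{1-\rho}s\,\lambda_i+o(1)\Big)T$$
of its packets. By (4), this is less than the number actually accepted. ∎

### 4.2 The Impact of Visible Buffers

Abel et al. observed that $M>\Lambda$ does not suffice even under full coordination. When the scheduler sees the buffers, a square-root excess is enough.

**Theorem 5.** *Let $\varepsilon=1-\lambda_{\max}$ and $k=\lceil\Lambda+\sqrt\Lambda\,\rceil$. A central scheduler that knows the rates, sees the buffers and may keep queues silent can stabilize the system if*
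$$M\ge k+6\sqrt{k\ln(e/\varepsilon)}.$$
*As $\varepsilon\to0$, the worst-case factor $M/\Lambda$ needed by such a scheduler is $\Theta\big(\sqrt{\ln(1/\varepsilon)}\big)$.*

*Proof.* Discard the servers of rate 0, and put $\gamma=\varepsilon/\sqrt k$. In each step the scheduler creates $k$ slots and, independently of the past, gives one to queue $i$ with probability $(1+\gamma)\lambda_i$. This is possible because these probabilities are at most 1 and sum to at most $k$.

If $F$ servers are free, the scheduler assigns the first $\min(F,k)$ of them to uniformly chosen distinct slots. When such a slot has no packet to send, the scheduler simulates a dummy packet and treats the server as busy until it leaves. The set of busy servers is then a finite Markov chain whose law does not depend on the queues. The chain can reach the empty set from every state in one step, so it converges to a unique stationary law.

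Let $Y=F-k$, so that $G=Y^+$ servers are left free. The busy servers have total rate at least $M-G$. For $\theta>0$, the next value $Y'$ therefore satisfies
$$\mathbb E[e^{-\theta Y'}\mid\text{state}]\le\exp\big(\theta k-\theta G-(1-e^{-\theta})(M-G)\big).$$

Take $\Delta=2\sqrt{k\ln(e/\varepsilon)}$ and $\theta=\Delta/k$. The right side decreases in $G$, so we may replace $G$ by $\min(G,\Delta)$. Using $M\ge k+3\Delta$ and $1-e^{-\theta}\ge\theta/(1+\theta)$, we get
$$\mathbb E[e^{-\theta Y'}\mid\text{state}]\le e^{-\theta\min(G,\Delta)}\,e^{-\Delta^2/(k+\Delta)}\le\tfrac12\big(e^{-\theta Y}+e^{-\theta\Delta}\big).$$
In the stationary law this gives $\mathbb Ee^{-\theta Y}\le e^{-\Delta^2/k}$. A given slot then lacks a server with probability
$$\frac{\mathbb E(-Y)^+}k\le\frac{e^{-\Delta^2/k}}\Delta<\frac\gamma3.$$
So queue $i$ is offered a free server at a rate of at least $(1+\gamma)(1-\gamma/3)\lambda_i>\lambda_i$. Theorem 2, applied over long enough periods, gives stability.

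For $\Lambda\ge\frac12$, this bounds the factor by $O(\sqrt{\ln(e/\varepsilon)})$. For $\Lambda<\frac12$, Theorem 1 bounds it by $2\ln2$.

For the lower bound, we extend the two-server example of Abel et al. to one queue and $m$ servers of rate $\frac12$. In any $m+1$ consecutive steps, all coins of the first $m$ steps fail with probability $2^{-m^2}$. In that case at most $m$ packets are accepted. Stability thus requires $\varepsilon\ge2^{-m^2}/(m+1)$, so $M=m/2=\Omega(\sqrt{\ln(1/\varepsilon)})$. ∎

## 5 Conclusion

With one-packet buffers, bandit feedback and the option of silence, a queue of rate $\lambda_i$ costs exactly $\ln\frac1{1-\lambda_i}$ units of capacity in the worst case over servers. In the range $\lambda_i<\frac12$ studied by Abel et al., a better algorithm can lower the factor to $2\ln2$, and no bandit algorithm can lower it further.

Three questions remain. We do not know whether the slowest server must be left out of the total when silence is forbidden. Our learner searches through tables, so we obtain no polynomial bound on its running time or its queue lengths. Finally, the plans of Theorem 4 need known rates and slow servers. It is open whether an algorithm with a regret guarantee against arbitrary opponents can attain the factor $\varphi(\lambda_{\max})$ when all queues use it.

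## References

Ariana Abel, Yoav Kolumbus, Jerónimo Martín Duque, Cristian Palma Foster, and Éva Tardos. Learning in strategic queuing systems with small buffers. arXiv:2502.08898, 2025.

Etienne Boursier and Vianney Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *NeurIPS*, 2019.

Jason Gaitonde and Éva Tardos. Stability and learning in strategic queuing systems. In *EC*, pages 319–347, 2020.

Jason Gaitonde and Éva Tardos. The price of anarchy of strategic queuing systems. *Journal of the ACM*, 70(3):20:1–20:63, 2023.

Ronald L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 17(2):416–429, 1969.

Shlomo Halfin and Ward Whitt. Heavy-traffic limits for queues with many exponential servers. *Operations Research*, 29(3):567–588, 1981.

Robert Kleinberg and Nicole Immorlica. Recharging bandits. In *FOCS*, pages 309–319, 2018.

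Cristian Palma Foster and Éva Tardos. Learning in strategic queuing with geometric recharge: From bandits to systems. arXiv:2610.19179, 2026.

Robin Pemantle and Jeffrey S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Processes and their Applications*, 82(1):143–155, 1999.

Flore Sentenac, Etienne Boursier, and Vianney Perchet. Decentralized learning in online queuing systems. In *NeurIPS*, 2021.

Robert Tijdeman. The chairman assignment problem. *Discrete Mathematics*, 32(3):323–330, 1980.
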